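# The best schedule for population annealing: earth mover's distance and deliberate ergodicity breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of population annealing is measured by $\rho_f$, the large-population limit of the population size times the variance of the free energy estimator. In the friction tensor approximation, $\rho_f$ is minimized by a geodesic. In this paper we find the exact infimum of $\rho_f$ over all schedules of a given duration $T$. We assume overdamped Langevin dynamics on a flat torus of dimension at least two, smooth positive end distributions, continuous time pairwise residual resampling, and unrestricted control of the energy function. The infimum is governed by the earth mover's distance $W_1$ and approaches $2W_1^2/T$ for long runs, whereas the friction tensor predicts $2W_2^2/T$. For distinct end distributions the geodesic is therefore not optimal, even for slow annealing. To improve on it, a schedule must break ergodicity: the friction tensor value remains asymptotically optimal among schedules with relaxation time $o(T^2)$. We compute the exact crossover between the two values, which occurs at relaxation times of order $T^2$. Neither annealed importance sampling nor other unbiased resampling schemes can improve on the unrestricted optimum.

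## I. Introduction

Population annealing (PA) [1] and annealed importance sampling (AIS) [2] carry a set of replicas from an easily sampled Gibbs distribution $\pi_A$ to a difficult one, $\pi_B$. Both run a Markov chain whose energy function follows an annealing schedule, and PA also resamples the replicas. The systematic error in the free energy is set by $\rho_f$, the rescaled variance of the free energy estimator [3].

Barzegar, Hamze, Amey and Machta [4] studied the minimization of $\rho_f$ with several control parameters. They formulated PA in continuous time and argued that near equilibrium $\rho_f$ is the action of the friction tensor of Sivak and Crooks [5], so that good schedules are geodesics. They pointed out that resampling has dropped out of this approximation. They also treated ergodicity breaking, as an additional cost that a path may have to pay.

This suggests a question. *If control parameters can be added at will, how small can $\rho_f$ be made in a run of duration $T$, and is ergodicity breaking really something to avoid?*

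Related work concerns either a given path or a different cost. Patel, Campbell and Bouchard-Côté [6] proved the friction formula for slow AIS along a fixed, uniformly ergodic path. Syed et al. [7] showed, under idealized mixing assumptions, that resampling does not affect the leading variance along a fixed path traversed slowly. Guo, Tao and Chen [8] bounded the cost of AIS by the quadratic Wasserstein action of the path. For the mean dissipated work, the optimum over all energy functions is known at every $T$ and is governed by the quadratic Wasserstein distance $W_2$ [9]. For Langevin dynamics, friction tensor geometry is $W_2$ geometry restricted to the available Gibbs distributions [10]. With unrestricted control, the friction formula of Ref. [4] therefore has the minimum

$$
2W_2(\pi_A,\pi_B)^2/T. \tag{1}
$$

For Langevin dynamics on a torus of dimension $d\ge2$, we prove that the true infimum at every $T$ is

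$$
\rho_*(T)=\inf_\nu\left[\chi^2(\nu|\pi_A)+\frac{2}{T}\,W_1(\nu,\pi_B)^2\right]. \tag{2}
$$

Here $\nu$ ranges over probability densities, $\chi^2(\nu|\pi)=\int(\nu-\pi)^2/\pi$, and $W_1$ is the earth mover's distance. For long runs, Eq. (2) is smaller than Eq. (1) by the factor $W_1^2/W_2^2$, which can be arbitrarily small. The schedules that approach it confine the replicas to deep wells on purpose. We also find the optimum for long runs when the relaxation time is capped, which shows exactly where Eq. (1) ceases to be correct.

The closest ideas come from the weighted ensemble method [11]. There the Markov chain is fixed and the resampling rule is optimized. A Cauchy–Schwarz inequality gives the best allocation of replicas, and resampling noise is suppressed by resampling only among similar replicas. We use both ideas. In our problem the resampling rule is fixed and all replicas have equal weight, so both effects must be produced by the schedule, which also determines the dynamics.

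Section II gives an exact expression for $\rho_f$ and shows that its resampling term can be removed by a small change of schedule. Section III establishes Eq. (2) and the crossover to Eq. (1). Section IV compares PA with AIS, and Sec. V discusses the scope of the results. The schedules that break ergodicity are analyzed in the Appendix.

## II. Population Annealing

The configuration space is $M=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, as for planar spins or particles in a periodic box. Its distance is $|x-y|$ and its diameter is $D$. The end distributions $\pi_A$ and $\pi_B$ have smooth positive densities. For $p=1,2$, $W_p^p$ is the minimum of $\mathbb E|x-y|^p$ over couplings of two distributions. We write $\nu(f)=\int f\,d\nu$.

A *schedule* is a path of probability densities $\pi_t=e^{F_t-E_t}$ from $\pi_A$ to $\pi_B$ that is smooth and positive on $[0,T]\times M$. As intermediate objects we also use *piecewise smooth paths*, which are continuous and consist of finitely many smooth positive pieces.

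We put $\|f\|_t^2=\pi_t(|f|^2)$ and drop the subscript when it is clear. The *relaxation time* of a path is the least $\tau$ such that

$$
\operatorname{var}_{\pi_t}(f)\le\tau\,\|\nabla f\|_t^2\qquad\text{for all } f \text{ and } t. \tag{3}
$$

### A. Continuous Time Annealing

The $R$ replicas $\sigma_r$ start as independent samples from $\pi_A$. Each follows $d\sigma=-\nabla E_t\,dt+\sqrt2\,dB$, whose generator is $\mathcal L_tf=\pi_t^{-1}\nabla\cdot(\pi_t\nabla f)$. Adding a function of time to $E_t$ only shifts the free energy estimator by a constant. We therefore take $F_t=0$ and define $V_t=-\dot E_t=\dot\pi_t/\pi_t$.

Let $\eta_t$ be the empirical distribution of the population. Let $m_r=V_t(\sigma_r)-\eta_t(V_t)$, with positive and negative parts $m_r^\pm$. In pairwise residual resampling (PRR) [4], replica $r$ is overwritten by a copy of replica $r'$ at rate

$$
m_r^-\,m_{r'}^+\Big/\sum_k m_k^+ ,
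$$

with $0/0=0$. The free energy estimator and its rescaled variance are

$$
\tilde F=-\int_0^T\eta_t(V_t)\,dt,\qquad \rho_f=\lim_{R\to\infty}R\operatorname{var}(\tilde F).
$$

These rates include one correction to Ref. [4]. Its appendix resamples a pair with probability $W/R$ per step, where $W$ is the total positive residual weight. The required mean copy numbers are obtained only if this probability is $W$. With that change, PRR is the symmetrised systematic resampling of Chopin et al. [12], and its noise contributes to $\rho_f$.

### B. Variance of the Free Energy

Let $h_t$ solve the backward equation

$$
\partial_th+\mathcal L_th+V_th=0 \tag{4}
$$

with $h_T=1$. Then $\mu_t=h_t\pi_t$ satisfies

$$
\partial_t\mu+\nabla\cdot(\pi_t\nabla h)=0,\qquad\mu_T=\pi_B. \tag{5}
$$

Thus $\mu_t$ is the distribution of a single replica that starts from $\pi_B$ and runs through the schedule backward. For a signed measure $\xi$ of total mass zero, define

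$$
N(\xi,f)=\frac1{\xi^+(M)}\iint[f(x)-f(y)]^2\,\xi^-(dx)\,\xi^+(dy),\qquad N(0,f)=0.
$$

**Proposition 1.** *For every schedule, $\rho_f=\lim_{R\to\infty} R\operatorname{var}(e^{-\tilde F})=\rho_{\rm mc}+\rho_{\rm res}$, where*

$$
\rho_{\rm mc}=\chi^2(\mu_0|\pi_A)+2\int_0^T\|\nabla h_t\|^2dt,\qquad
\rho_{\rm res}=\int_0^TN(\dot\pi_t,h_t)\,dt. \tag{6}
$$

*Proof.* We adapt the standard martingale argument for Feynman–Kac particle systems [13]. Let $Z_t=\exp\int_0^t\eta_s(V_s)\,ds$ and $\gamma_t=Z_t\eta_t$. The factor $Z_t$ lies between positive constants independent of $R$.

Resampling changes $\eta_t(f)$ at the mean rate $\eta_t(V_tf)-\eta_t(V_t)\eta_t(f)$. Hence, for any smooth solution $f_t$ of Eq. (4), $\gamma_t(f_t)$ is a martingale, while $\pi_t(f_t)$ is constant. The martingale has jumps of size $O(1/R)$, and its predictable quadratic variation grows at the rate

$$
\frac{Z_t^2}{R}\Big[2\eta_t(|\nabla f_t|^2)+N\big((V_t-\eta_t(V_t))\eta_t,\,f_t\big)\Big]. \tag{7}
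$$

It follows that $\gamma_t(f_t)$ has mean $\pi_t(f_t)$ and variance $O(1/R)$. By the Burkholder–Rosenthal inequality, its fourth central moment is $O(1/R^2)$.

The terminal time and terminal data of $f$ are arbitrary. Therefore $Z_t\to1$ and $\eta_t\to\pi_t$ weakly, both in probability. The bracket in Eq. (7) then converges to $2\|\nabla f_t\|^2+N(\dot\pi_t,f_t)$. At times when $\dot\pi_t\equiv0$, both $N$ terms vanish identically.

Now take $f=h$, so that $\gamma_T(h_T)=Z_T$. The initial variance is $\chi^2(\mu_0|\pi_A)/R$, and bounded convergence gives $R\operatorname{var}Z_T\to\rho_{\rm mc}+\rho_{\rm res}$. Finally, $\tilde F=1-Z_T+O((Z_T-1)^2)$, and the fourth moment bound shows that $R\operatorname{var}\tilde F$ has the same limit. ∎

The same calculation applies to the two-region model of Ref. [4], in which two frozen states exchange weight. Suppose the probability $y$ of the low energy state rises from $p$ to $q$. Then $h$ takes the values $q/y$ and $(1-q)/(1-y)$, and

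$$
\rho_{\rm mc}=\frac{(q-p)^2}{p(1-p)},\qquad \rho_{\rm res}=\int_p^q\frac{(q-y)^2}{y^2(1-y)^2}\,dy.
$$

Both tend to $(1-p)/p$ as $q\to1$, so resampling noise doubles $\rho_f$ in this example.

### C. Removing the Resampling Noise

A resampling event is noisy when the culled and copied replicas have different values of $h$. If the Gibbs distribution changes in only one small region at a time, the two replicas are neighbors. The next result shows that every path can be imitated in this way.

We need a standard continuity property. In the reversed time $s=T-t$, Eq. (5) reads $\partial_s\mu=\Delta\mu+\nabla\cdot(\mu\nabla E)$. Apply Duhamel's formula, the bound $\|e^{s\Delta}f\|_{C^1}\le C(1+s^{-1/2})\|f\|_{C^0}$, and Gronwall's inequality. They show that the map $E\mapsto\mu$ is bounded and Lipschitz on bounded sets, from the norm $\sup_t\|\cdot\|_{C^2}$ to the norm $\sup_t\|\cdot\|_{C^1}$. No time derivative of $E$ enters. Equations (5) and (6) also define $\rho_{\rm mc}$ for piecewise smooth paths.

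**Proposition 2.** *For every piecewise smooth path $\pi$ from $\pi_A$ to $\pi_B$ and every $\epsilon>0$, there is a schedule $\pi'$ of the same duration with $|\pi'/\pi-1|\le\epsilon$ and $\rho_f[\pi']\le\rho_{\rm mc}[\pi]+\epsilon$.*

*Proof.* Choose a finite smooth partition of unity $\{\omega_k\}$ whose supports have diameter at most $\alpha<1$, with $\sum_k|\nabla\omega_k|\le C/\alpha$. Put $t_j=jT/n$ and

$$
J_j=\nabla\Delta^{-1}(\pi_{t_{j+1}}-\pi_{t_j}),\qquad \xi_{jk}=\nabla\cdot(\omega_kJ_j).
$$

Each $\xi_{jk}$ has mass zero and support of diameter at most $\alpha$, and $\sum_k\xi_{jk}=\pi_{t_{j+1}}-\pi_{t_j}$. Since $\|J_j\|_{C^3}\le C/n$, we have $\sum_{j,k}\|\xi_{jk}\|_{L^1}\le C/\alpha$, with $C$ independent of $n$ and $\alpha$.

On $[t_j,t_{j+1}]$, define $\pi'$ by starting from $\pi_{t_j}$ and adding the $\xi_{jk}$ one after another. Each coefficient rises smoothly and monotonically from $0$ to $1$ within its own subinterval. Then $\sup_t\|\pi'_t-\pi_t\|_{C^2}\le C_\alpha/n$, so $\pi'$ is a schedule for large $n$.

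As $n\to\infty$, the continuity property gives $h'\to h$ in $C^1$, uniformly in time. Hence $\rho_{\rm mc}[\pi']\to\rho_{\rm mc}[\pi]$. Only one $\xi_{jk}$ is active at any time, so for large $n$

$$
\rho_{\rm res}[\pi']\le\alpha^2\sup|\nabla h'|^2\sum_{j,k}\|\xi_{jk}\|_{L^1}\le C\alpha .
$$

Choose $\alpha$ small and then $n$ large. ∎

The new schedule uses finitely many control parameters, namely the coefficients of the $\xi_{jk}$. Its relaxation time is at most $(1+\epsilon)/(1-\epsilon)$ times that of $\pi$ when $\epsilon<1$. The optimization of $\rho_f$ is thus reduced to that of $\rho_{\rm mc}$.

## III. Optimal Annealing Paths

### A. A Speed Limit

We prove the lower bound for a wider class of algorithms. An *unbiased scheme* has $R$ replicas with weights $w_r\ge0$. The replicas start as independent samples from $\pi_A$ with $w_r=1/R$, follow the Langevin dynamics, and have $\dot w_r=V_t(\sigma_r)w_r$.

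At finitely many fixed times, the measure $\gamma_t=\sum_rw_r\delta_{\sigma_r}$ may be replaced by any random measure of the same form with the same conditional mean. The estimator is $e^{-\tilde F}=\gamma_T(1)$. This class includes AIS, PA with multinomial or systematic resampling, and resampling into unequal weights.

**Proposition 3.** *For every schedule and every $R\ge1$, PRR and all unbiased schemes satisfy $R\operatorname{var}(e^{-\tilde F})\ge\rho_*(T)$.*

*Proof.* For PRR, set $w_r=Z_t/R$. In every case $\gamma_t(f_t)$ is a martingale for solutions of Eq. (4), and so $\mathbb E\gamma_t=\pi_t$. We may assume the variance is finite.

The Brownian part of $\gamma_t(h_t)$ has quadratic variation rate

$$
2\sum_rw_r^2|\nabla h_t(\sigma_r)|^2\ \ge\ \frac2R\,\gamma_t(|\nabla h_t|)^2 .
$$

Jumps can only add to the variance. Taking expectations, and applying Jensen's inequality to the expectation and to the time integral, we obtain

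$$
R\operatorname{var}(e^{-\tilde F})\ge\chi^2(\mu_0|\pi_A)+\frac2T\left(\int_0^T\pi_t(|\nabla h_t|)\,dt\right)^2 .
$$

For smooth $f$, Eq. (5) gives $\pi_B(f)-\mu_0(f)=\int_0^T\pi_t(\nabla h_t\cdot\nabla f)\,dt$. By Kantorovich–Rubinstein duality, the supremum of the left side over $|\nabla f|\le1$ is $W_1(\mu_0,\pi_B)$. The quantity in parentheses is therefore at least $W_1(\mu_0,\pi_B)$. ∎

### B. Deliberate Ergodicity Breaking

We first describe the mechanism that attains this bound. Divide the probability into packets of mass $q_i$, each to be moved by a displacement $v_i$. Put each packet in a narrow well centered at $z_i(t)$, with escape time $\tau\gg T$.

Because the wells are nearly isolated, their Gibbs weights $p_i$ can be set independently of the $q_i$. Resampling places a fraction $p_i$ of the population in well $i$, while $\mu_t$ keeps mass $q_i$ there. The Appendix shows that for such paths

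$$
\rho_{\rm mc}\approx2\int_0^T\sum_i\left[\frac{q_i^2}{p_i}|\dot z_i|^2+\frac{(q_i-p_i)^2}{p_i\,\tau}\right]dt. \tag{8}
$$

The first term resembles the restricted friction tensor of Ref. [4], but the weight of a region is $q_i^2/p_i$ rather than $p_i$. The second term comes from rare escapes from the wells.

For constant speeds, the choice $p_i=q_i$ gives $2\sum_i q_i|v_i|^2/T$, as in Eq. (1). If escapes are negligible, the better choice $p_i\propto q_i|v_i|$ gives $2(\sum_i q_i|v_i|)^2/T$. In general the best choice is $p_i\propto q_i\sqrt{|v_i|^2+\ell^2}$, where $\ell=T/\sqrt\tau$.

This leads us to define, for any two distributions,

$$
\Lambda_\ell=\min_{\rm couplings}\mathbb E\sqrt{|x-y|^2+\ell^2},\qquad \mathcal W_\ell^2=\Lambda_\ell^2-\ell^2. \tag{9}
$$

The cost in $\Lambda_\ell$ has been used before to regularize Monge's problem [14]. The function $\mathcal W_\ell$ is continuous in $\ell$, and $\mathcal W_0=W_1$. Expanding the square root shows that $\mathcal W_\ell\to W_2$ as $\ell\to\infty$, so we set $\mathcal W_\infty=W_2$.

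The precise result of the construction, proved in the Appendix, is the following.

**Proposition 4.** *Let $\nu$ be a smooth positive density. Let $(T,\tau)$ run through a sequence with $\inf T>0$, $\tau\to\infty$ and $T/\sqrt\tau\to\ell<\infty$. For every $\epsilon_0>0$ there are piecewise smooth paths from $\nu$ to $\pi_B$, of duration $T$ and relaxation time at most $(1+o(1))\tau$, such that*

$$
\limsup T\chi^2(\mu_0|\nu)\le\epsilon_0,\qquad
\limsup T\!\int_0^T\!\|\nabla h_t\|^2dt\le\mathcal W_\ell(\nu,\pi_B)^2+\epsilon_0 .
$$

The duration may be constant along the sequence. That case gives the optimum at finite speed.

**Theorem 1.** *In the setting of Sec. II, for every $T>0$, the infimum of $\rho_f$ over all schedules of duration $T$ equals $\rho_*(T)$.*

*Proof.* Propositions 1 and 3 give $\rho_f\ge\rho_*(T)$.

For the converse, it is enough to consider smooth positive $\nu$ in Eq. (2). Indeed, a density with finite $\chi^2$ is in $L^2$, and smoothing it with the heat kernel changes both terms by arbitrarily little.

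Fix such a $\nu$ and a duration $T'<T$. Proposition 4 with $\ell=0$ gives a path from $\nu$ to $\pi_B$ of duration $T'$. Its backward solution ends at a density $\nu'$ arbitrarily close to $\nu$ in $L^2$. Its value of $2\int\|\nabla h\|^2dt$ exceeds $2W_1(\nu,\pi_B)^2/T'$ by arbitrarily little.

Precede this path by a linear interpolation from $\pi_A$ to $\nu$ of vanishing duration. By the Duhamel estimates of Sec. II C, $\nabla h$ stays bounded on this piece and $\mu$ changes by $o(1)$ uniformly. The piece and the initial sample together therefore contribute $\chi^2(\nu'|\pi_A)+o(1)$ to $\rho_{\rm mc}$.

Spend the remaining time at $\pi_B$, where $h=1$ and there is no cost. Apply Proposition 2 and let $T'\to T$. ∎

If $\tau_A$ is the relaxation time of $\pi_A$, then

$$
\frac{2W_1(\pi_A,\pi_B)^2}{T+2\tau_A}\le\rho_*(T)\le\frac{2W_1(\pi_A,\pi_B)^2}{T}. \tag{10}
$$

The upper bound is the choice $\nu=\pi_A$. For the lower bound, duality and Eq. (3) give $W_1(\pi_A,\pi_B)\le\sqrt{\tau_A\chi^2(\nu|\pi_A)}+W_1(\nu,\pi_B)$, and the Cauchy–Schwarz inequality completes the argument.

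### C. Range of Validity of the Friction Tensor

We now ask how much ergodicity breaking is necessary. Let $\rho_*(T,\tau)$ be the infimum of $\rho_f$ over schedules of duration $T$ with relaxation time at most $\tau$.

**Theorem 2.** *In the setting of Sec. II, let $T\to\infty$ and $\tau\to\infty$ with $T/\sqrt\tau\to\ell\in[0,\infty]$. Then*

$$
T\rho_*(T,\tau)\to2\,\mathcal W_\ell(\pi_A,\pi_B)^2 .
$$

*If $\pi_A\ne\pi_B$, then $\mathcal W_\ell<W_2$ for every finite $\ell$.*

*Proof of the lower bound.* Fix a finite $\ell\ge0$ and write $\Lambda=\Lambda_\ell$. We show that every schedule with relaxation time at most $T^2/\ell^2$ satisfies

$$
\frac T2\rho_{\rm mc}\ge\mathcal W_\ell^2-\frac{\Lambda^2D(\ell+D/2)}{T}. \tag{11}
$$

For $\ell=0$ there is no condition on the schedule.

The number $\Lambda$ is the $W_1$ distance on $M\times\mathbb R$ between $\pi_A$ placed at height $0$ and $\pi_B$ placed at height $\ell$. By duality and mollification, for every $\epsilon>0$ there is a smooth $\psi(x,y)$ with

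$$
|\nabla\psi|^2+(\partial_y\psi)^2\le\Lambda^2,\qquad \pi_B(\psi(\cdot,\ell))-\pi_A(\psi(\cdot,0))\ge\Lambda^2-\epsilon .
$$

Let $\psi_t$ and $U_t$ be $\psi$ and $\partial_y\psi$ evaluated at height $\ell t/T$. Their standard deviations under $\pi_t$ are at most $\Lambda D/2$ and $\Lambda$, respectively.

Apply Eq. (3) to $f=Th_t-\psi_t$:

$$
\begin{aligned}
\|\nabla f\|^2&\ge\frac{\ell^2}{T^2}\operatorname{var}f\ \ge\ \frac{2\ell}T\operatorname{cov}(f,U)-\operatorname{var}U\\
&\ge2\ell\,\mu_t(U)-\pi_t(U^2)-\ell^2-\frac{\ell\Lambda^2D}{T}.
\end{aligned}
$$

The last step uses $\operatorname{cov}(h,U)=\mu_t(U)-\pi_t(U)$ and $\operatorname{var}U\le\pi_t((U-\ell)^2)$.

By Eq. (5), $\frac d{dt}\mu_t(\psi_t)=\pi_t(\nabla h\cdot\nabla\psi)+(\ell/T)\mu_t(U)$. Expanding $\|\nabla f\|^2$ therefore gives

$$
T^2\|\nabla h_t\|^2\ge2T\frac d{dt}\mu_t(\psi_t)-\Lambda^2-\ell^2-\frac{\ell\Lambda^2D}{T}.
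$$

Average this over $[0,T]$. At $t=0$, use

$$
2|\mu_0(\psi_0)-\pi_A(\psi_0)|\le\Lambda D\sqrt{\chi^2(\mu_0|\pi_A)}\le\frac T2\chi^2(\mu_0|\pi_A)+\frac{\Lambda^2D^2}{2T}.
$$

Letting $\epsilon\to0$ proves Eq. (11). For the sequence in the theorem, apply Eq. (11) with any finite $\ell'<\ell$ and let $\ell'\to\ell$. If $\ell=0$, apply it directly.

*Proof of the upper bound.* For finite $\ell$, use Proposition 4 with $\nu=\pi_A$ and with $(1-\epsilon)\tau$ in place of $\tau$. Then apply Proposition 2 with tolerance $1/T^2$. The resulting schedules eventually have relaxation time at most $\tau$. Let $\epsilon_0,\epsilon\to0$ and use the continuity of $\mathcal W_\ell$.

For $\ell=\infty$, we run the protocol of Refs. [9,10] backward. Take the path $\nu_s$ from $\pi_A$ to $\pi_B$ given by Lemma 2 of the Appendix, whose action is at most $W_2^2+\epsilon$. Let $\Phi_s$ be the mean zero solution of $\nabla\cdot(\nu_s\nabla\Phi_s)=-\partial_s\nu_s$. It is smooth and vanishes near both ends. Since $\nabla\Phi_s$ is the orthogonal projection of the velocity onto gradients, its action is no larger.

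Set $\pi_t\propto\nu_se^{-\Phi_s/T}$ with $s=t/T$. Then $\mu_t=\nu_s$ solves Eq. (5) exactly, $h=1+O(1/T)$, and $\nabla h=h\nabla\Phi/T$. Hence $\limsup T\rho_{\rm mc}\le2(W_2^2+\epsilon)$. The relaxation time stays bounded as $T\to\infty$, and Proposition 2 finishes the argument.

*Proof of strictness.* Evaluate Eq. (9) on the $W_2$-optimal coupling. Jensen's inequality gives $\mathcal W_\ell<W_2$ unless the distance moved is almost surely constant. For smooth positive densities on the torus, this coupling is a map $x\mapsto x+\nabla\Phi(x)$ with $\Phi$ smooth and periodic [15]. The displacement vanishes at a maximum of $\Phi$, so it can have constant length only if $\pi_A=\pi_B$. ∎

The friction tensor value is therefore asymptotically optimal even when the relaxation time may greatly exceed the duration of the run, provided it is $o(T^2)$. It is no longer optimal once a relaxation time $cT^2$ is allowed, for any $c>0$.

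The gain can be large. Suppose that only a fraction $p$ of the probability must move between two narrow wells a distance $L$ apart. Then $W_2^2\to pL^2$ and $W_1^2\to p^2L^2$ as the wells shrink, so the improvement factor approaches $1/p$.

## IV. Annealed Importance Sampling

Reference [4] left open when the benefit of resampling outweighs its noise. For a given schedule it need not. In the two-region example of Sec. II B, the value of $\rho_f$ for AIS is $\rho_{\rm mc}$, half the value for PA.

Once the schedule is optimized without restriction, the answer is definite. By Proposition 3, AIS has $\rho_f\ge\rho_*(T)$ for every schedule. By Theorem 1, PA comes arbitrarily close to $\rho_*(T)$. Thus optimized PA is never worse than optimized AIS. For the same reason, no unbiased scheme can improve on the optimum for PRR, as measured by the variance of $e^{-\tilde F}$.

Known results show that the advantage over AIS can be exponential. For AIS, the Crooks relation and Jensen's inequality imply that $\log(1+\rho_f)$ is at least the mean dissipated work of the reversed schedule; see Ref. [16]. This work is at least

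$$
\inf_\nu\big[\mathrm{KL}(\nu|\pi_A)+W_2(\nu,\pi_B)^2/T\big],
$$

where KL is the relative entropy [9,10].

Let $\pi_A$ and $\pi_B$ concentrate at two points a distance $L$ apart. A bounded relative entropy forces $\nu$ to concentrate with $\pi_A$, so this infimum tends to $L^2/T$. In the limit, every AIS schedule has $\rho_f\ge e^{L^2/T}-1$, while Eq. (10) gives $\rho_*(T)\le2L^2/T$.

## V. Summary and Discussion

For Langevin dynamics on a torus of dimension at least two, we have determined the infimum of $\rho_f$ over all schedules at every annealing speed. Local changes of the energy make the resampling noise negligible. Isolated wells then allow resampling to put more replicas on the probability that has farther to travel. Together these effects replace $W_2$ by $W_1$. For long runs, the crossover between the two is given by Eq. (9) and depends on the run only through $\ell=T/\sqrt\tau$.

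These results describe a limit on performance and do not supply a practical recipe. Our schedules use a transport plan to the target, and their number of control parameters grows as the optimum is approached. The limit $R\to\infty$ is taken first, as in the definition of $\rho_f$. We have not bounded the population needed to reach that limit, and we expect it to grow rapidly with dimension. Time is measured in Langevin units, with no charge for integrating steep potentials.

We have also not solved the problem for discrete spins, where arbitrarily narrow wells and arbitrarily local changes of the energy are unavailable. Equation (8) does suggest a strategy that could be tested there. In a non-ergodic phase, auxiliary fields could be used to give extra weight to the regions with the largest friction.

## Appendix: Trap Schedules

We prove Proposition 4 by constructing a path together with an approximate solution $H$ of Eq. (5).

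### 1. Two lemmas

The first lemma bounds the error of an approximate solution without using any mixing assumption.

**Lemma 1.** *Let a piecewise smooth path satisfy $\dot\pi=-\nabla\cdot(\pi u)+b\pi$ with $u$ and $b$ bounded. Let $H$ be Lipschitz in $(t,x)$ with $H_T=1$, and define*

$$
\mathcal R_t(f)=\int f\,\partial_t(\pi H)-\int\pi\nabla H\cdot\nabla f .
$$

*Suppose that $|\mathcal R_t(f)|\le e_t\,(\|\nabla f\|+T^{-1/2}\|f\|)$ for almost every $t$ and all Lipschitz $f$. Then*

$$
\|h_0-H_0\|_0^2+\int_0^T\|\nabla(h-H)\|^2dt\le3\exp(\mathcal K)\int_0^Te_t^2\,dt,
$$

*where $\mathcal K=1+\int_0^T\big(2\sup_x|u|^2+\sup_x|b|\big)\,dt$.*

*Proof.* Let $g=h-H$ and $Y=\|g\|_t^2$. By Eq. (5),

$$
\begin{aligned}
\dot Y&=2\int g\,\partial_t(\pi g)-\int\dot\pi g^2\\
&=2\|\nabla g\|^2-2\mathcal R_t(g)-2\pi(g\,u\cdot\nabla g)-\pi(bg^2).
\end{aligned}
$$

Young's inequality gives

$$
2|\mathcal R_t(g)|\le\tfrac12\|\nabla g\|^2+3e_t^2+Y/T,\qquad
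2|\pi(g\,u\cdot\nabla g)|\le\tfrac12\|\nabla g\|^2+2Y\sup|u|^2 .
$$

Hence $\dot Y\ge\|\nabla g\|^2-3e_t^2-(1/T+2\sup|u|^2+\sup|b|)Y$. Multiply by the integrating factor and use $Y(T)=0$. ∎

The second lemma is a smooth form of displacement interpolation.

**Lemma 2.** *Let $\nu$ and $\nu'$ be smooth positive densities and let $\epsilon>0$. There is a smooth positive path $\nu_s$, $0\le s\le1$, from $\nu$ to $\nu'$, constant near both ends, such that*

$$
\partial_s\nu_s=-\nabla\cdot(\nu_su_s),\qquad|u_s|\le2D,\qquad\int_0^1\nu_s(|u_s|^2)\,ds\le W_2(\nu,\nu')^2+\epsilon .
$$

*Proof.* Let $(x,x+v)$ be an optimally coupled pair, with $v\in\mathbb R^d$ a shortest displacement. Let $\Gamma$ be the heat kernel at a small time. The densities $\mathbb E\,\Gamma(\cdot-x-sv)$ have flux $\mathbb E\,v\,\Gamma(\cdot-x-sv)$ and join $\Gamma*\nu$ to $\Gamma*\nu'$. Their velocity is at most $D$, and by Jensen's inequality their action is at most $W_2^2$.

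Join $\nu$ to $\Gamma*\nu$ linearly, with flux $\nabla\Delta^{-1}(\nu-\Gamma*\nu)$, and do the same at the other end. These fluxes tend to zero uniformly as $\Gamma$ narrows. Give the end pieces a small fraction of the time, and reparametrize all three pieces to be constant near their ends, keeping the speed factor of the middle piece below a constant close to one. Then take $\Gamma$ sufficiently narrow. ∎

### 2. Trap densities

Fix $0<r_0\le\kappa<1/4$ and finitely many centers $z_i$ whose balls of radius $r_0$ are disjoint. Let $\varphi\propto\exp[-1/(1-|x|^2)]$ be a probability density on the unit ball. A *trap density* is

$$
\pi=\kappa+\sum_ip_i\varphi_i,\qquad\varphi_i(x)=a_i^{-d}\varphi\Big(\frac{x-z_i}{a_i}\Big),\qquad\sum_ip_i=1-\kappa,
$$

with radii $a_i\le r_0/2$. The Hessian of $-\log\varphi$ is at least twice the identity. The Brascamp–Lieb inequality [17] therefore gives $\operatorname{var}_{\varphi_i}f\le a_i^2\varphi_i(|\nabla f|^2)$.

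The escape time is controlled by the capacity of a small ball, as in the theory of perforated domains [18]. With $S$ the area of the unit sphere, let

$$
G(a)=\frac1{\kappa S}\int_a^{r_0}r^{1-d}dr,\qquad\theta_i(x)=\min\left\{1,\frac{G(|x-z_i|)}{G(a_i)}\right\},
$$

and set $\theta_i=0$ for $|x-z_i|\ge r_0$. Because $d\ge2$, $G(a)\to\infty$ as $a\to0$. Radial integration gives

$$
\kappa\int|\nabla\theta_i|^2=\frac1{G(a_i)},\qquad\kappa\,G(a_i)\int\nabla\theta_i\cdot\nabla f=f_i^{\rm in}-f_i^{\rm out}. \tag{A1}
$$

Here $f_i^{\rm in}$ and $f_i^{\rm out}$ are the averages of $f$ over the spheres of radii $a_i$ and $r_0$ about $z_i$. Write $\bar f=\int_Mf\,dx$.

**Lemma 3.** *Fix $\kappa$, $r_0$ and a positive lower bound on the $p_i$, and let $\tau\to\infty$. Uniformly over Lipschitz $f$ and trap densities with all $p_iG(a_i)\le\tau$,*

$$
f_i^{\rm in}-f_i^{\rm out}=\varphi_i(f)-\bar f+o(\sqrt\tau)\,\|\nabla f\| . \tag{A2}
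$$

*The relaxation time of these densities is at most $(1+o(1))\tau$.*

*Proof.* The trace and Poincaré inequalities on $M$, with $\pi\ge\kappa$, give $|f_i^{\rm out}-\bar f|\le C\|\nabla f\|$.

Let $J$ be the smooth radial field on the unit ball with $\nabla\cdot J=\varphi$, and put $J_i=a_i^{1-d}J((x-z_i)/a_i)$. The divergence theorem gives $f_i^{\rm in}-\varphi_i(f)=\int_{|x-z_i|<a_i}J_i\cdot\nabla f$. Hence

$$
|f_i^{\rm in}-\varphi_i(f)|^2\le\|\nabla f\|^2\;a_i^{2-d}\int_{|x|<1}\frac{|J|^2}{\kappa+p_ia_i^{-d}\varphi}.
$$

The last integral is bounded, and by dominated convergence it tends to zero as $a_i\to0$. The factor $a_i^{2-d}$ is at most $CG(a_i)\le C'\tau$, and it is bounded when $a_i$ stays away from zero. The product is therefore $o(\tau)$ uniformly, which proves Eq. (A2).

For the relaxation time, write

$$
\operatorname{var}_\pi f\le\kappa\int(f-\bar f)^2+\sum_ip_i\operatorname{var}_{\varphi_i}f+\sum_ip_i(\varphi_i(f)-\bar f)^2 .
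$$

The first two terms together are at most $\|\nabla f\|^2$. By Eq. (A1), the Cauchy–Schwarz inequality and the disjointness of the balls,

$$
\sum_ip_i(f_i^{\rm in}-f_i^{\rm out})^2\le\sum_ip_iG(a_i)\,\kappa\int_{|x-z_i|<r_0}|\nabla f|^2\le\tau\|\nabla f\|^2 .
$$

Equation (A2) then bounds the third term by $(1+o(1))\tau\|\nabla f\|^2$. ∎

### 3. The path

The construction has two parameters, $\epsilon<1/8$ and $\kappa$. We first take the limit along the sequence $(T,\tau)$, then let $\kappa\to0$, and finally let $\epsilon\to0$. The symbols $O$ and $o$ refer to the first limit and are uniform in time. The hypotheses imply

$$
1/T=O(1),\qquad\tau^{-1/2}=O(1/T),\qquad\tau^{-1/2}=o(T^{-1/2}). \tag{A3}
$$

Let $(x,x+v)$ be an optimal pair for $\Lambda_\ell(\nu,\pi_B)$, with $v$ a shortest displacement. For each $\kappa$, choose finitely many atoms $(x_i,v_i)$ with $|v_i|\le D$ and masses $q_i>0$ summing to $1-\kappa$. Choose them so that the atomic measures converge weakly to the law of $(x,v)$ as $\kappa\to0$.

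Two trajectories $x_i+sv_i$ and $x_j+sv_j$ collide for some $s\in[0,1]$ only if $x_i-x_j$ lies on a particular line segment. Since $d\ge2$, an arbitrarily small change of the $x_i$ removes all collisions. We can then choose $r_0\le\kappa$ so that the moving balls of radius $r_0$ remain disjoint.

Define

$$
L_i=\sqrt{|v_i|^2+\ell^2}+\epsilon,\qquad p_i^*=(1-\kappa)\frac{q_iL_i}{\sum_jq_jL_j}.
$$

The ratios $p_i^*/q_i$ lie between positive constants independent of $\kappa$. In terms of $s=t/T$, the path has the following stages.

1. On $[0,\epsilon]$, use Lemma 2 with tolerance $\kappa$ to go from $\nu$ to the trap density with $z_i=x_i$, $p_i=q_i$ and $a_i=r_0/2$.
2. On $[\epsilon,2\epsilon]$, shrink the radii linearly until $q_iG(a_i)=\tau$.
3. On $[2\epsilon,1-2\epsilon]$, determine the radii by $p_iG(a_i)=\tau$. The weights change linearly from $q_i$ to $p_i^*$ on $[2\epsilon,3\epsilon]$, and back again on $[1-3\epsilon,1-2\epsilon]$. The centers are $z_i=x_i+c(s)v_i$. Here $c$ is smooth, equals $0$ for $s\le3\epsilon$ and $1$ for $s\ge1-3\epsilon$, and satisfies $0\le c'\le1/(1-7\epsilon)$.
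4. On $[1-2\epsilon,1-\epsilon]$, expand the radii linearly to $r_0/2$.
5. On $[1-\epsilon,1]$, use Lemma 2 with tolerance $\kappa$ to reach $\pi_B$.

The densities in stages 1 and 5 do not depend on $(T,\tau)$, so their relaxation times are bounded. Lemma 3 covers the other stages. This proves the claim about the relaxation time.

In stages 2 to 4, the density $\varphi_i$ is transported by the velocity

$$
u_i=\dot z_i+(\dot a_i/a_i)(x-z_i).
$$

In Lemma 1 we may thus take $\pi u=\sum_ip_i\varphi_iu_i$ and $\pi b=\sum_i\dot p_i\varphi_i$. In stage 3 we have $a_i\to0$, and differentiating $p_iG(a_i)=\tau$ gives

$$
|\dot a_i|\le a_i\log(r_0/a_i)\,|\dot p_i/p_i|=o(1/T).
$$

Far enough along the sequence, all five stages therefore satisfy $|u|,|b|\le C_\epsilon/T$, where $C_\epsilon$ does not depend on $\kappa$. Consequently $\limsup\mathcal K$ is bounded independently of $\kappa$.

### 4. The approximate solution

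Outside stage 3, set $H=1$. There $b=0$, so $\mathcal R_t(f)=\pi(u\cdot\nabla f)$ and we may take $e_t=\|u\|_t$.

Stage 1 contributes at most $[W_2(\nu,\pi_{\epsilon T})^2+\kappa]/\epsilon$ to $T\int e_t^2dt$. Stage 2 contributes at most $\kappa^2/\epsilon$. Both tend to zero with $\kappa$, because $\pi_{\epsilon T}\to\nu$ weakly. The same holds for stages 4 and 5.

In stage 3, set

$$
H=1+\sum_i\theta_ik_i,\qquad k_i=\frac{q_i}{p_i}(1+l_i)-1,\qquad l_i=\dot z_i\cdot(x-z_i).
$$

This function is Lipschitz and equals $1$ at both ends of the stage. Since $\theta_i=1$ on the support of $\varphi_i$,

$$
\begin{aligned}
\pi H&=\kappa+\sum_i\big[q_i\varphi_i\,(1+l_i)+\kappa\,\theta_ik_i\big],\\
\pi\nabla H&=\sum_i\big[q_i\varphi_i\,\dot z_i+\kappa\nabla(\theta_ik_i)\big].
\end{aligned}
$$

Using $\partial_t\varphi_i=-\nabla\cdot(\varphi_iu_i)$, we obtain

$$
\begin{aligned}
\mathcal R_t(f)=\sum_i\Big\{&q_i\int\varphi_i\Big[\big((1+l_i)u_i-\dot z_i\big)\cdot\nabla f+f\,(\partial_t+u_i\cdot\nabla)l_i\Big]\\
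&+\kappa\int f\,\partial_t(\theta_ik_i)-\kappa\int\nabla(\theta_ik_i)\cdot\nabla f\Big\}.
\end{aligned} \tag{A4}
$$

On the support of $\varphi_i$ we have $l_i=o(1/T)$, $u_i-\dot z_i=o(1/T)$, and

$$
(\partial_t+u_i\cdot\nabla)l_i=\ddot z_i\cdot(x-z_i)+\dot z_i\cdot(u_i-\dot z_i)=o(1/T^2).
$$

The first line of Eq. (A4) is therefore $o(1/T)\|\nabla f\|+o(1/T^2)\|f\|$.

For the second line, note that $|\partial_t\theta_i+\dot z_i\cdot\nabla\theta_i|\le|\dot p_i/p_i|\,\theta_i$. It follows that

$$
\begin{aligned}
\partial_t(\theta_ik_i)&=O(1/T)\,(\theta_i+|\nabla\theta_i|),\\
\nabla(\theta_ik_i)&=(q_i/p_i-1)\nabla\theta_i+O(1/T)\,(\theta_i+|\nabla\theta_i|).
\end{aligned} \tag{A5}
$$

Equation (A1) and the Dirichlet Poincaré inequality on the ball give $\kappa\int(\theta_i+|\nabla\theta_i|)^2=O(1/\tau)$. The $O(1/T)$ terms in Eq. (A5) thus contribute $O(T^{-1}\tau^{-1/2})(\|f\|+\|\nabla f\|)$.

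By Eqs. (A1) and (A2), the remaining term is

$$
\Big(\frac{q_i}{p_i}-1\Big)\kappa\int\nabla\theta_i\cdot\nabla f=\frac{q_i-p_i}{\tau}\big(f_i^{\rm in}-f_i^{\rm out}\big)=O(1/\tau)\|f\|+o(\tau^{-1/2})\|\nabla f\| .
$$

With Eq. (A3), these estimates show that we may take $e_t=o(1/T)$ throughout stage 3. Since $H_0=1$, Lemma 1 now gives

$$
\lim_{\kappa\to0}\ \limsup\ T\Big[\chi^2(\mu_0|\nu)+\int_0^T\|\nabla(h-H)\|^2dt\Big]=0. \tag{A6}
$$

It remains to compute the cost of $H$. In stage 3, Eqs. (A1) and (A5) give

$$
\|\nabla H\|^2=\sum_i\left[\frac{q_i^2}{p_i}|\dot z_i|^2+\frac{(q_i-p_i)^2}{p_i\,\tau}\right]+o(1/T^2).
$$

Together with Eq. (A6), this is the precise form of Eq. (8).

The sum $\sum_i(q_i-p_i)^2/p_i$ is convex in $p$ and vanishes at $p=q$, so along the path it is largest at $p=p^*$. Also $\int c'^2ds\le1/(1-7\epsilon)$. Therefore

$$
\begin{aligned}
\limsup T\int_0^T\|\nabla H\|^2dt&\le\frac1{1-7\epsilon}\left[\sum_i\frac{q_i^2(|v_i|^2+\ell^2)}{p_i^*}-(1-\kappa)\ell^2\right]\\
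&\le\frac1{1-7\epsilon}\left[\frac{(\sum_iq_iL_i)^2}{1-\kappa}-(1-\kappa)\ell^2\right].
\end{aligned}
$$

As $\kappa\to0$, the sum $\sum_iq_iL_i$ tends to $\Lambda_\ell(\nu,\pi_B)+\epsilon$. As $\epsilon\to0$, the right side then tends to $\mathcal W_\ell(\nu,\pi_B)^2$. Equation (A6) and the triangle inequality complete the proof of Proposition 4. ∎

## References

[1] K. Hukushima and Y. Iba, AIP Conf. Proc. **690**, 200 (2003); J. Machta, Phys. Rev. E **82**, 026704 (2010).

[2] R. M. Neal, Stat. Comput. **11**, 125 (2001).

[3] W. Wang, J. Machta and H. G. Katzgraber, Phys. Rev. E **92**, 063307 (2015).

[4] A. Barzegar, F. Hamze, C. Amey and J. Machta, *Optimal schedules for annealing algorithms*, arXiv:2402.14717.

[5] D. A. Sivak and G. E. Crooks, Phys. Rev. Lett. **108**, 190602 (2012).

[6] A. R. Patel, T. Campbell and A. Bouchard-Côté, *Densely annealed importance sampling: asymptotic normality, adaptive schedules and parallel-in-time implementation*, arXiv:2612.40430.

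[7] S. Syed, A. Bouchard-Côté, K. Chern and A. Doucet, *Optimised annealed sequential Monte Carlo samplers*, arXiv:2408.12057.

[8] W. Guo, M. Tao and Y. Chen, *Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond*, arXiv:2502.04575.

[9] E. Aurell, C. Mejía-Monasterio and P. Muratore-Ginanneschi, Phys. Rev. Lett. **106**, 250601 (2011).

[10] A. Zhong and M. R. DeWeese, *Beyond linear response: equivalence between thermodynamic geometry and optimal transport*, arXiv:2404.01286.

[11] D. Aristoff, *Analysis and optimization of weighted ensemble sampling*, arXiv:1609.05887; R. J. Webber, D. Aristoff and G. Simpson, *A splitting method to reduce MCMC variance*, arXiv:2011.13899.

[12] N. Chopin, S. S. Singh, T. Soto and M. Vihola, *On resampling schemes for particle filters with weakly informative observations*, arXiv:2203.10037.

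[13] P. Del Moral and L. Miclo, in *Séminaire de Probabilités XXXIV* (Springer, 2000); M. Rousset, SIAM J. Math. Anal. **38**, 824 (2006).

[14] Q.-R. Li, F. Santambrogio and X.-J. Wang, J. Math. Pures Appl. **102**, 1015 (2014).

[15] D. Cordero-Erausquin, C. R. Acad. Sci. Paris Sér. I **329**, 199 (1999).

[16] C. Jarzynski, Phys. Rev. E **73**, 046105 (2006).

[17] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[18] D. Cioranescu and F. Murat, *A strange term coming from nowhere*, in *Topics in the Mathematical Modelling of Composite Materials* (Birkhäuser, 1997).
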